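\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Xkf}{\widehat{X}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Lric}{\mathcal{R}}
\newcommand{\Qt}{Q_{\mathrm{tu}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Pt}{\widetilde{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
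\DeclareMathOperator{\diag}{diag}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{An Exact Criterion for Worst-Case Stability of a Class of Non-Linear Kalman--Bucy Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines when bounds on the Jacobian of the drift guarantee mean square stability of Kalman--Bucy filters for continuous-time systems with Lipschitz dynamics and linear measurements. For the extended and Gaussian assumed density filters, stability for all, possibly time-varying, drifts whose Jacobians stay in compact subsets of a given open convex set is equivalent to exponential stability of a deterministic control system. No bound on the error covariance is assumed. The condition is also necessary for unscented and other derivative-free filters with non-negative weights. We show that each of these filters is stable for every contractive drift if and only if the sensor matrix $H^\T R^{-1}H$ is a multiple of the identity. For every other sensor matrix in dimension at least three, we construct a smooth, time-invariant, contractive drift for which the error of the correctly specified filter tends to infinity in probability, and exponentially fast in mean square. This happens from every initialization and for arbitrarily small noise. Finally, the criterion is evaluated in closed form for two classes of models, which gives sharp stability thresholds.
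\end{abstract}

\section{Introduction}

The extended Kalman filter (EKF), the unscented Kalman filter (UKF), and Gaussian assumed density filters compute their gain from a linear approximation of the dynamics around the current estimate. One would like to know before running such a filter that its error will remain bounded. Karvonen, Bonnabel, Moulines, and S\"arkk\"a~\cite{KBMS} gave a common analysis of these filters for a non-linear drift $f$ and linear measurements. They obtained time-uniform error bounds by assuming that the error covariance $P_t$ is bounded and that
\begin{equation}\label{eq:old}
\sup_{x}\mu\big[J_f(x)-P_tS\big]\le-\lambda<0
\end{equation}
for all large $t$. Here $\mu$ is the logarithmic norm, $J_f$ the Jacobian, and $S=H^\T R^{-1}H$ the sensor matrix. The basic example, treated for the EKF by Del Moral, Kurtzmann, and Tugaut~\cite{DKT}, is a contractive drift observed through an isotropic sensor, $S=sI$.

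Condition~\eqref{eq:old} can fail even for a stable linear filter, and the authors of~\cite{KBMS} expected that relaxing it would need a new technique. The assumption $S=sI$ looks still less natural. A contractive signal can be estimated with bounded error without any measurements, so it is hard to see why the relative accuracy of the sensors should matter. The question is how much of these assumptions is due to the proofs and how much to the filters.

We answer this question for guarantees that are based on the range of the Jacobian. Theorem~\ref{thm:criterion} replaces~\eqref{eq:old} and the covariance bound by a single condition. For the EKF and assumed density filters this condition is sufficient and, up to an arbitrarily small enlargement of the class of time-varying drifts, necessary. Theorems~\ref{thm:isotropy} and~\ref{thm:divergence} show that isotropy cannot be removed from the result on contractive signals.

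\subsection{Previous Work and Technical Aspects}

Most convergence results for the EKF are local. This is true of the deterministic theory in~\cite{BBJ,Krener} and of the stochastic theory in~\cite{Reif}, which requires small noise and a small initial error. Global sufficient conditions that limit the variation of the Jacobian go back to Safonov and Athans~\cite{SA}; see also Bonnabel and Slotine~\cite{BS}. We know of no matching necessary condition.

On the negative side, the EKF may settle in the wrong well of a bistable system~\cite{MGG,Krener}, in which case the estimate does not grow. Kelly, Majda, and Tong~\cite{KMT} constructed a dissipative discrete-time model on which an ensemble Kalman filter grows exponentially. Closest to our mechanism is the observation of Del Moral and Tugaut~\cite[Section~4]{DT}, made for ensemble filters of linear systems, that $A-PS$ can be unstable when the positive-definite matrix $P$ is not the Riccati solution associated with $A$. In their setting the wrong $P$ comes from sampling error. We show that non-linearity alone can produce it and maintain it forever. There are two difficulties.

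\paragraph{Secants and tangents.} The error is propagated by an average of $J_f$ over the segment that joins the estimate to the state. The covariance is propagated by $J_f$ near the estimate. We prove that in the worst case these two matrices are unrelated: any two matrix-valued functions of time are realized, at large distances, by a single drift whose Jacobians lie almost between them.

\paragraph{Time-invariance.} If the drift does not depend on time and the estimate moves, the tangent matrix is no longer free, because its action on the velocity is determined by the values of $f$ along the path. A divergent path must also attract nearby solutions of the filter equations and be reachable when $S$ is singular. We meet these requirements with a rapidly turning spiral.

\subsection{Contributions}

\begin{enumerate}
\item To a compact convex set $\A$ of matrices we associate a deterministic exponent $\Lambda(\A)$. If it is negative, the EKF and assumed density filters have bounded covariance, bounded mean square error, and Gaussian error tails for all drifts with Jacobians in $\A$. The same holds for derivative-free filters under a bound on the curvature of the drift. If $\Lambda(\A)\ge0$, all these filters are unstable for a time-varying drift with Jacobians arbitrarily close to $\A$ (Section~\ref{sec:criterion}).
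\item For any fixed tuning, the filters are stable for all contractive drifts if and only if $S$ is a multiple of the identity. For any other $S$ in dimension at least three, there is a time-invariant contractive drift for which the error diverges from every initialization (Section~\ref{sec:contractive}).
\item We compute two sharp thresholds for the EKF and assumed density filters (Section~\ref{sec:examples}). For instance, suppose that the filter uses the noise covariance $qI$, one coordinate is hidden, and the others are measured with precision $s$. Then contraction at rate $\ell$ guarantees stability if $qs<27\ell^2$ and does not if $qs>27\ell^2$.
\end{enumerate}
The longer proofs are in the appendices.

\section{Non-Linear Systems and Filtering}

\subsection{Notation}

For a square matrix $A$, let $\mu(A)$ and $\nu(A)$ be the largest and smallest eigenvalues of $(A+A^\T)/2$. For a drift $f$ we write $M(f)=\sup\mu[J_f]$, $N(f)=\inf\nu[J_f]$, and $\norm{J_f}$ for the supremum of the spectral norm of the Jacobian. The extrema are taken over space and, if $f$ is time-varying, over time. The drift is \emph{contractive} if $M(f)<0$. Its \emph{curvature} at $x$ is
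\[
\kappa_f(x)=\sup_{z\ne x}\frac{\norm{J_f(z)-J_f(x)}}{\norm{z-x}}.
\]
Note that $\kappa_f(x)\le2\norm{J_f}/r$ if $f$ is affine on the ball of radius $r$ around $x$. The closed $\epsilon$-neighborhood of a set $\A$ of matrices is $\A^\epsilon$. In the proofs, $c$ and $C$ are positive constants whose values may change.

\subsection{System Description}

The state $X_t\in\R^d$ and the measurements $Y_t$ satisfy
\begin{equation}\label{eq:model}
\dif X_t=f_t(X_t)\dif t+Q^{1/2}\dif W_t,\qquad \dif Y_t=HX_t\dif t+R^{1/2}\dif V_t,\qquad Y_0=0.
\end{equation}
The matrices $Q$ and $R$ are positive-definite. The standard Brownian motions $W$ and $V$ and the initial state $X_0\sim\mathcal N(\mu_0,\Sigma_0)$, where $\Sigma_0\ge0$, are independent. A \emph{drift} is measurable in $t$ and twice continuously differentiable in $x$, with $\norm{J_f}<\infty$. We also require $f_t(0)$ and $\sup_x\kappa_{f_t}(x)$ to be bounded on bounded time intervals. The class of drifts with $J_{f_t}(x)\in\A$ for all $t$ and $x$ is denoted by $\mathcal F(\A)$.

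\subsection{A Class of Kalman--Bucy Filters}

We use the formulation of~\cite{KBMS}. Let $S=H^\T R^{-1}H$ and $K_t=P_tH^\T R^{-1}$, and fix a positive-definite tuning matrix $\Qt$. A \emph{filter} is a system
\begin{subequations}\label{eq:filter}
\begin{align}
\dif\Xkf_t&=\Lin_{\Xkf_t,P_t}(f_t)\dif t+K_t\big(\dif Y_t-H\Xkf_t\dif t\big),\\
\partial_tP_t&=\Lric_{\Xkf_t,P_t}(f_t)+\Lric_{\Xkf_t,P_t}(f_t)^\T+\Qt-P_tSP_t,\label{eq:riccati}
\end{align}
\end{subequations}
started from a deterministic $\hat x_0$ and a positive-definite $P_0$. It is \emph{correctly specified} if $\Qt=Q$. To define $\Lin$ and $\Lric$, let $\xi$ be a random vector with zero mean, identity covariance, and finite third moment. Then $\Lin_{x,P}(f)$ is either $f(x)$ or $\E f(x+\sqrt P\xi)$, and $\Lric_{x,P}(f)$ is one of
\[
J_f(x)P,\qquad \E\big[J_f(x+\sqrt P\xi)\big]P,\qquad \E\big[f(x+\sqrt P\xi)\,\xi^\T\big]\sqrt P.
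\]
In the first two cases we call the filter \emph{Jacobian-based}. This covers the EKF and, when $\xi$ is Gaussian, the assumed density filter. In the third case we call it \emph{derivative-free}. Finitely supported $\xi$ then give the unscented, cubature, and Gauss--Hermite filters with non-negative weights.

Taylor's formula gives, in all cases,
\begin{equation}\label{eq:local}
\norm{\Lin_{x,P}(f)-f(x)}\le\norm{J_f}\sqrt{\tr P},\qquad
\norm{\Lric_{x,P}(f)-J_f(x)P}\le\kappa_f(x)\norm P^{3/2}\,\E\norm\xi^3.
\end{equation}
Moreover, for unit vectors $u$,
\begin{equation}\label{eq:trace}
\tr\Lric_{x,P}(f)\le M(f)\tr P,\qquad u^\T\Lric_{x,P}(f)u\ge-\norm{J_f}\big(u^\T Pu\,\tr P\big)^{1/2}.
\end{equation}
The first inequality gives a deterministic upper bound on $P_t$ on bounded time intervals, and for all time if $f$ is contractive. Given an upper bound, the second inequality and $\Qt>0$ keep the smallest eigenvalue of $P_t$ away from zero. The variable $Z_t=\Xkf_t-K_tY_t$ satisfies
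\begin{equation}\label{eq:pathwise}
\partial_tZ_t=\Lin_{\Xkf_t,P_t}(f_t)-P_tS\Xkf_t-(\partial_tK_t)Y_t.
\end{equation}
Together with~\eqref{eq:riccati}, this is an ordinary differential equation for $(Z_t,P_t)$ with locally Lipschitz coefficients and linear growth in $Z_t$. The filter is therefore defined for every continuous path $Y$. On bounded intervals it depends continuously on $(\hat x_0,P_0)$ and on $Y$ in the uniform norm.

We write $E_t=X_t-\Xkf_t$. Our notion of stability has the form of the bound obtained in~\cite{KBMS}.

\begin{definition}\label{def:stable}
A filter is \emph{stable} for a drift if, for every $P_0$ and $\Sigma_0$, there are $C,\lambda>0$ such that
\begin{equation}\label{eq:mse}
\E\norm{E_t}^2\le C\e^{-2\lambda t}\,\E\norm{E_0}^2+C\qquad\text{for all }t\ge0\text{ and all }\mu_0,\hat x_0\in\R^d.
\end{equation}
\end{definition}

\section{A Criterion for Stability}\label{sec:criterion}

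Fix $\Qt$ and $S$, and let $\A\subset\R^{d\times d}$ be compact and convex. The \emph{decoupled system} is
\begin{subequations}\label{eq:decoupled}
\begin{align}
\partial_te_t&=(F_t-P_tS)e_t,\label{eq:dec-e}\\
\partial_tP_t&=J_tP_t+P_tJ_t^\T+\Qt-P_tSP_t,\label{eq:dec-P}
\end{align}
\end{subequations}
where $F_t$ and $J_t$ are arbitrary measurable functions with values in $\A$, chosen independently of each other. Its exponent is
\[
\Lambda(\A)=\sup\ \limsup_{t\to\infty}\frac1t\log\norm{e_t},
\]
where the supremum is over all such $F$ and $J$, all $P_0>0$, and all $e_0\ne0$.

\begin{theorem}\label{thm:criterion}
Consider the model~\eqref{eq:model} and a compact convex set $\A$.
\begin{enumerate}
\item[(a)] Suppose that $\Lambda(\A)<-\lambda<0$. Fix a Jacobian-based filter, $P_0$, and $\Sigma_0$. There is a constant $C$ such that, for all $f\in\mathcal F(\A)$, $\mu_0$, $\hat x_0$, $t\ge0$, and $\delta>0$, we have $C^{-1}I\le P_t\le CI$, the \textbf{mean square bound}~\eqref{eq:mse}, and the \textbf{concentration inequality}
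\begin{equation}\label{eq:conc}
\Prob\Big[\norm{E_t}^2\ge C\big(\e^{-2\lambda t}\norm{\mu_0-\hat x_0}^2+1+\delta\big)\Big]\le\e^{-\delta}.
\end{equation}
For a derivative-free filter the same conclusions hold for those drifts for which $\A$ contains the ball of radius $C\kappa_{f_t}(x)$ around $J_{f_t}(x)$ for all $t$ and $x$.
\item[(b)] Suppose that $\Lambda(\A)\ge0$. For every $\epsilon>0$ there is a drift in $\mathcal F(\A^\epsilon)$ for which no filter is stable.
\item[(c)] Suppose that $0<\gamma<\Lambda(\A)$, that $\A$ contains a Hurwitz matrix, and that for each $P_0$ the solutions of~\eqref{eq:dec-P} are bounded uniformly in $t$ and $J$. For every filter and $\epsilon>0$ there are $f\in\mathcal F(\A^\epsilon)$ and $P_0$ such that, with $\hat x_0=\mu_0=0$ and $\Sigma_0=P_0$,
\[
\Prob\big[\norm{E_t}\ge\e^{\gamma t}\text{ for all }t\ge0\big]>0.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:criterion}. On an open set the enlargement in (b) is harmless, and (a) and (b) combine to an equivalence.

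\begin{corollary}\label{cor:iff}
Let $\mathcal U\subset\R^{d\times d}$ be open and convex. A Jacobian-based filter is stable for every drift whose Jacobians lie in a compact subset of $\mathcal U$ if and only if $\Lambda(\A)<0$ for every compact convex $\A\subset\mathcal U$.
\end{corollary}

\paragraph{Relation to condition~\eqref{eq:old}.} If $\mu(F-P_tS)\le-\lambda$ eventually holds for all $F\in\A$ along every solution of~\eqref{eq:dec-P}, then $\Lambda(\A)\le-\lambda$. Thus~\eqref{eq:old} corresponds to testing the decoupled system with the Lyapunov function $\norm e$. The criterion also covers the linear case. If $\A=\{A\}$ and $(A,H)$ is detectable, then $\Lambda(\A)$ is the largest real part of an eigenvalue of the steady-state matrix $A-PS$, which is negative.

\paragraph{Choice of the filter.} The exponent does not depend on $\Lin$, $\Lric$, or the true state noise. Exact or approximate Gaussian integration therefore does not enlarge the open convex sets on which stability can be guaranteed.

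\paragraph{Time-invariant drifts.} The drifts in (b) and (c) are in general time-varying. An equilibrium of the decoupled system gives a time-invariant one.

\begin{proposition}\label{prop:equilibrium}
Suppose that matrices $F$, $J$, and $P>0$ and a vector $e\ne0$ satisfy
\begin{equation}\label{eq:equilibrium}
Fe=PSe,\qquad JP+PJ^\T+\Qt-PSP=0.
\end{equation}
For every $\epsilon>0$ there is a smooth time-invariant drift, with Jacobians within $\epsilon$ of the segment from $F$ to $J$, for which no filter is stable. If $F$ and $J$ are symmetric, the drift can be chosen to be a gradient.
\end{proposition}

This is also proved in Appendix~\ref{app:criterion}.

\section{Contractive Dynamics}\label{sec:contractive}

If $f$ is time-invariant and contractive, the moments of $X_t$ are bounded uniformly in time. Any instability is then created by the filter.

\subsection{Isotropy Is Necessary}

Part (a) of the next theorem is due to~\cite{DKT,KBMS} and is included for comparison.

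\begin{theorem}\label{thm:isotropy}
Let $\Qt$ be any positive-definite matrix.
\begin{enumerate}
\item[(a)] If $S$ is a multiple of the identity, every filter is stable for every contractive drift.
\item[(b)] Otherwise there is a smooth strongly convex function $U$ with bounded Hessian such that no filter is stable for $f=-\nabla U$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By~\eqref{eq:trace}, $P_t$ is bounded. If $\mu(F_t)\le M(f)$, then $\mu(F_t-sP_t)\le M(f)<0$. These are the only two facts needed for the error estimate in Appendix~\ref{app:a}.

(b) Let $u$ be a unit vector that is not an eigenvector of $S$, and set $v=Su/\norm{Su}-u$. Then $u^\T v<0<v^\T Su$. Adding a small multiple of the identity to $vv^\T$ gives a matrix $G$ with
\begin{equation}\label{eq:G}
G>0,\qquad u^\T GSu<0.
\end{equation}
Let $P$ be a positive multiple of $G$, so small that $\Qt-PSP>0$. Put $z=PSu$ and
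\[
J=-\int_0^\infty\e^{-tP}(\Qt-PSP)\e^{-tP}\dif t,\qquad F=\frac{zz^\T}{u^\T z}-(I-uu^\T).
\]
Both matrices are symmetric and negative-definite, and~\eqref{eq:equilibrium} holds with $e=u$. Apply Proposition~\ref{prop:equilibrium} with a small $\epsilon$.
\end{proof}

\subsection{Divergence from Every Initialization}

In Theorem~\ref{thm:isotropy}(b) the filter fails to recover from large initial errors. In dimension three and higher, it can also create an unbounded error by itself.

\begin{theorem}\label{thm:divergence}
Let $d\ge3$ and suppose that $S$ is not a multiple of the identity. Fix a filter, with any positive-definite $\Qt$. There are $\gamma>0$ and a contractive time-invariant drift
\[
f(x)=Ax-\nabla U(x),
\]
where $A$ is skew-symmetric and $U$ is smooth and strongly convex with bounded derivatives of every order at least two, with the following properties. For all $Q$, $\mu_0$, $\Sigma_0$, $\hat x_0$, and $P_0$, the covariance $P_t$ is bounded above and below by positive-definite matrices, and
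\begin{equation}\label{eq:diverge}
\norm{E_t}\to\infty\ \text{in probability},\qquad \liminf_{t\to\infty}\e^{-2\gamma t}\,\E\norm{E_t}^2>0.
\end{equation}
The drift can be taken linear on any prescribed ball. The conclusions hold for the same drift when $Q$, $R$, and $\Qt$ are multiplied by a common factor in $(0,1]$.
\end{theorem}

The proof is in Appendix~\ref{app:divergence}.

\paragraph{Accuracy of measurements.} The theorem applies to $H=I$ and $R=\diag(1,1,0.99)$. For the resulting drift the filter is stable when $R=I$. A slight improvement of one sensor, correctly reported to the filter, thus turns a bounded error into an exponentially growing one.

\paragraph{Local assumptions.} The example has bounded second derivatives and two-sided covariance bounds. It allows zero initial error and arbitrarily small noise. Hypotheses of this kind, familiar from the local theory~\cite{Reif}, therefore do not by themselves give a time-uniform mean square bound for the unstopped error under Brownian noise. The theorem does not estimate the time before divergence begins, which may be very long.

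\paragraph{The mechanism.} The drift is linear outside a thin tube around an outward spiral. Inside the tube it contracts strongly towards the spiral. This contraction shapes $P_t$ like the matrix $G$ in~\eqref{eq:G} on part of each turn, so that the correction $-P_tS\Xkf_t$ has an outward component. The same contraction holds the estimate in the tube.

\section{Example Models}\label{sec:examples}

We now evaluate the criterion for two classes. The lower bounds use the following way of producing solutions of the decoupled system.

\begin{lemma}\label{lem:frozen}
Let $P>0$ have distinct eigenvalues $p_i$ and orthonormal eigenvectors $u_i$. The second equation of~\eqref{eq:equilibrium} has a solution $J$ whose symmetric part has the eigenvalues
\begin{equation}\label{eq:diag}
\frac{p_i^2\,u_i^\T Su_i-u_i^\T\Qt u_i}{2p_i},\qquad i=1,\dots,d.
\end{equation}
For every unit vector $e$ and $a\in\R$, there is a matrix $F$ with symmetric part $aI$ such that $(F-PS)e=(a-e^\T PSe)e$.
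\end{lemma}

\begin{proof}
Let $D=PSP-\Qt$. In the basis $(u_i)$ set $J_{ii}=D_{ii}/(2p_i)$ and $J_{ij}=D_{ij}/(p_j-p_i)$ for $i\ne j$. With $z=PSe$, set $F=aI+ze^\T-ez^\T$.
\end{proof}

\subsection{Partially Observed Contractive Models}

For $k\ge1$, let $b_k>0$ solve $kb_k(1+2b_k)=1$, and put
\[
c_k=\frac{16(1+b_k)^3}{1+2b_k}.
\]
Then $c_1=27$, $c_2=11+5\sqrt5$, and $c_k$ decreases to $16$.

\begin{theorem}\label{thm:partial}
Let $q,s,\ell>0$, $\Qt=qI$, and $S=s\Pi$, where $\Pi$ is an orthogonal projection whose kernel has dimension $k\in\{1,\dots,d-1\}$. Let $b>0$ solve $16kb(1+b)^3=qs/\ell^2$. The supremum of $\Lambda(\A)$ over compact convex subsets of $\{A:\mu(A)\le-\ell\}$ is
\begin{equation}\label{eq:rate}
\ell\big[kb(1+2b)-1\big].
\end{equation}
If $qs<c_k\ell^2$, every Jacobian-based filter is stable for every drift with $M(f)\le-\ell$. If $qs>c_k\ell^2$, there is a time-invariant drift with $M(f)\le-\ell$ for which no filter is stable.
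\end{theorem}

\begin{proof}
Let $m=q/[4\ell(1+b)^2]$, so that $sm=4k\ell b(1+b)$.

\emph{Upper bound.} The idea is that the correction term can enlarge the error only by using up covariance. Let $\psi\ge0$ vanish on $(0,2m]$ and satisfy $\psi'(p)=1/(4m)-1/(2p)$ for $p\ge2m$. Put $\phi(p)=p^2\psi'(p)$ and $g(p)=(q-2\ell p)\psi'(p)$. Along~\eqref{eq:decoupled}, with $x=e/\norm e$,
\begin{equation}\label{eq:lyap}
\partial_t\big[\log\norm e+\tr\psi(P)\big]\le-\ell-s\,x^\T P\Pi x+\tr g(P)-s\tr[\Pi\phi(P)].
\end{equation}
We use three scalar inequalities:
\begin{align}
g(p)&\le\ell b^2&&(p>0),\label{eq:s1}\\
(p-m)^2/(4m)&\le m/4+\phi(p)&&(p>0),\label{eq:s2}\\
s(p-2m)^2/(8m)&\le s\phi(p)-g(p)&&(p\ge2m).\label{eq:s3}
\end{align}
For the first, when $p\ge2m$ we have
\[
g(p)=\frac q{4m}+\ell-\frac q{2p}-\frac{\ell p}{2m}\le\Big(\sqrt{q/(4m)}-\sqrt\ell\Big)^2=\ell b^2.
\]
The second follows by expanding the square. The third reduces to $q\le sp^2/2+smp+2\ell p$. It suffices to check this at $p=2m$, where it reads $(1+b)^2\le1+4kb(1+b)$.

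For a unit vector $h$ and any $a>0$, we also have
\begin{equation}\label{eq:square}
-(x^\T Ph)(h^\T x)\le|h^\T x|\,\norm{(P-aI)h}-a(h^\T x)^2\le\frac{\norm{(P-aI)h}^2}{4a}.
\end{equation}
Let $\mathbb W$ be spanned by the eigenvectors of $P$ with eigenvalues above $2m$. Let $h_1,\dots,h_j$ be an orthonormal basis of $\mathbb W\cap\operatorname{ran}\Pi$, which has codimension at most $k$ in $\mathbb W$. If $\Pi x$ is not in their span, add a unit vector $h_0\in\operatorname{ran}\Pi$ orthogonal to them so that $\Pi x=\sum_ih_ih_i^\T x$. For $h_0$ use~\eqref{eq:square} with $a=m$, followed by~\eqref{eq:s2}. For $i\ge1$ use $a=2m$ and~\eqref{eq:s3}. This gives
\[
-s\,x^\T P\Pi x\le\frac{sm}4+s\tr[\Pi\phi(P)]-\sum_{i=1}^jh_i^\T g(P)h_i.
\]
Since $g(P)$ vanishes on $\mathbb W^\perp$, inequality~\eqref{eq:s1} shows that $\tr g(P)-\sum_{i=1}^jh_i^\T g(P)h_i\le k\ell b^2$. The right-hand side of~\eqref{eq:lyap} is therefore at most $-\ell+sm/4+k\ell b^2$, which equals~\eqref{eq:rate}. As $\psi\ge0$, this bounds $\Lambda(\A)$.

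\emph{Lower bound.} Let $p=2m(1+b)$ and $\alpha=m/p$. Take unit vectors $h\in\operatorname{ran}\Pi$ and $h'\in\ker\Pi$, and set $v=\alpha h+\sqrt{1-\alpha^2}\,h'$. Let $\mathbb W$ be the $k$-dimensional space spanned by $v$ and the orthogonal complement of $h'$ in $\ker\Pi$. It has an orthonormal basis with $u_i^\T v=k^{-1/2}$, so that $u_i^\T Su_i=s\alpha^2/k$. For these vectors~\eqref{eq:diag} is increasing in $p_i$ and equals $-\ell$ at $p_i=p$.

Give $P$ distinct eigenvalues slightly below $p$ on these vectors, and distinct small eigenvalues on $\mathbb W^\perp$. Lemma~\ref{lem:frozen} provides $J$ with $\mu(J)<-\ell$ for which $P$ is stationary. As $P$ tends to $p$ times the projection on $\mathbb W$, the matrix $PS$ tends to $sm\,vh^\T$. Hence
\[
\mu(-PS)\to sm(1-\alpha)/2=k\ell b(1+2b).
\]
Choose a unit vector $e$ with $-e^\T PSe=\mu(-PS)$, and take $a=-\ell$ in Lemma~\ref{lem:frozen}. The resulting growth rates approach~\eqref{eq:rate}.

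The sign of~\eqref{eq:rate} is that of $qs-c_k\ell^2$. If it is negative, apply Theorem~\ref{thm:criterion}(a). If it is positive, we can arrange $e^\T PSe<-\ell$. Take $a=e^\T PSe$ and apply Proposition~\ref{prop:equilibrium}.
\end{proof}

\subsection{Models Specified by Spectral Bounds}

Suppose now that the dimension is arbitrary and that all we know is
\begin{equation}\label{eq:bounds}
N\le N(f)\le M(f)\le M,\qquad q_-I\le\Qt\le q_+I,\qquad s_-I\le S\le s_+I.
\end{equation}
Here $N<M$, $0<q_-\le q_+$, $0\le s_-\le s_+$, and $s_+>0$. We assume that $s_->0$ or $M<0$. Let $p_-<p_+$ be the positive roots of
\[
2Np_-+q_--s_+p_-^2=0,\qquad 2Mp_++q_+-s_-p_+^2=0,
\]
and set
\[
\vartheta=\min_{s_-\le y\le s_+}\bigg[\frac{p_++p_-}2\cdot\frac{y^2+s_-s_+}{s_-+s_+}-\frac{p_+-p_-}2\,y\bigg].
\]

\begin{theorem}\label{thm:spectral}
If $M<\vartheta$, every Jacobian-based filter is stable for every model satisfying~\eqref{eq:bounds}. If $M>\vartheta$, there are a dimension, matrices $\Qt$ and $S$, and a time-invariant drift satisfying~\eqref{eq:bounds} for which no filter is stable.
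\end{theorem}

\begin{proof}
We first show that $\vartheta$ is the least value of $e^\T PSe$ over unit vectors $e$ and symmetric matrices with $p_-I\le P\le p_+I$ and $s_-I\le S\le s_+I$. This is a form of Strang's bound for Jordan products~\cite{Strang}. With $y=\norm{Se}$,
\[
e^\T PSe\ge\frac{p_++p_-}2\,e^\T Se-\frac{p_+-p_-}2\,y,\qquad e^\T Se\ge\frac{y^2+s_-s_+}{s_-+s_+},
\]
the latter because $(S-s_-I)(s_+I-S)\ge0$. Both are equalities in the plane if $S$ has the eigenvalues $s_\pm$ and $2P=(p_++p_-)I+(p_+-p_-)T$, where $T$ is a reflection with $TSe=-ye$.

Along~\eqref{eq:dec-P}, the largest eigenvalue $p$ of $P_t$ satisfies $\partial_tp\le2Mp+q_+-s_-p^2$ almost everywhere. The smallest satisfies $\partial_tp\ge2Np+q_--s_+p^2$. The spectrum therefore approaches $[p_-,p_+]$, and $\Lambda(\A)\le M-\vartheta$ whenever $N\le\nu\le\mu\le M$ on $\A$. Theorem~\ref{thm:criterion}(a) gives the first claim.

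Suppose that $M>\vartheta$. Recompute $p_\pm$ and $\vartheta$ from numbers $N'>N$ and $M'<M$, so close to $N$ and $M$ that still $\vartheta<M$. In $\R^{2n}$ take $P=\diag(p_+I_n,p_-I_n)$ and $\Qt=\diag(q_+I_n,q_-I_n)$. Let $\mathbf 1\in\R^n$ be the vector of ones. On the plane spanned by $(\mathbf 1,0)$ and $(0,\mathbf 1)$, choose $S$ so that $(P,S)$ is the extremal pair above. On the orthogonal complement, let $S$ agree with $\diag(s_-I_n,s_+I_n)$.

In the standard basis the numbers~\eqref{eq:diag} are $M'+O(1/n)$ and $N'+O(1/n)$. The range of $e^\T PSe$ over unit vectors is an interval containing $\vartheta<M$ and $p_-s_++O(1/n)>N$, so it meets $(N,M)$. Fix a large $n$ and perturb the diagonal of $P$ slightly to make its entries distinct. Lemma~\ref{lem:frozen} gives a solution of~\eqref{eq:equilibrium} in which the symmetric parts of $F$ and $J$ have spectra in $(N,M)$. Apply Proposition~\ref{prop:equilibrium}.
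\end{proof}

The positive half of this proof only verifies~\eqref{eq:old}. Thus, apart from the boundary case, the condition of~\cite{KBMS} cannot be improved using the information~\eqref{eq:bounds} alone. For $s_-=s_+=s$, the inequality $M<\vartheta$ becomes $q_-s>M(M-2N)$, which is the sharp amount of covariance inflation. For $s_-=0$, $M=-\ell$, and $N\to-\infty$, the threshold tends to $q_+s_+=16\ell^2$. The gap between $16$ and $c_k$ is the gain from the term $\tr\psi(P)$ in~\eqref{eq:lyap}.

\section{Conclusions and Discussion}

For Jacobian-based filters, stability over an open convex class of Jacobians is decided by the decoupled system~\eqref{eq:decoupled}. This separates the limitations of the earlier proofs from those of the filters. The covariance bound need not be assumed, and the Euclidean condition~\eqref{eq:old} can be weakened. Isotropy of the sensor, on the other hand, is exactly what is needed for contractivity alone to imply stability.

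Our negative results concern worst cases and do not say that a given model from an application is unstable. We have not found an exact criterion restricted to time-invariant drifts for a general set $\A$, or one for derivative-free filters and drifts of large curvature. We also do not know for which planar sensors the conclusion of Theorem~\ref{thm:divergence} holds, and we have not treated discrete time.

\appendix

\section{Properties of the Decoupled System}

The right-hand sides of~\eqref{eq:decoupled} are affine in $(F,J)$, and $\A$ is compact and convex. By the Arzel\`a--Ascoli theorem and weak compactness of the set of $\A$-valued functions, the solutions that start in a compact set form a compact set for locally uniform convergence. Arguments based on this fact are standard for linear differential inclusions; see, for example,~\cite{CK}.

\begin{lemma}\label{lem:bounded}
If $\Lambda(\A)<0$, then for each $P_0$ the solutions of~\eqref{eq:dec-P} are bounded uniformly in $t$ and $J$.
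\end{lemma}

\begin{proof}
Let $\partial_tz=J_tz$ and $\norm{z_0}=1$. If $Sz\equiv0$, then $z$ solves~\eqref{eq:dec-e} with $F=J$, so $z_t\to0$. Whether or not $Sz\equiv0$, there are therefore positive integers $n$ and $m$ with
\[
\norm{z_n}^2<\frac18+m\int_0^nz^\T Sz\dif t.
\]
This is an open condition, so by compactness $n$ and $m$ can be taken bounded. By variation of constants, every solution of $\partial_tz=J_tz+v_t$ then satisfies
\[
\norm{z_n}^2\le\frac14\norm{z_0}^2+C\int_0^n\big(z^\T Sz+\norm v^2\big)\dif t
\]
for one of these $n$. Iteration gives $\norm{z_t}^2\le C\norm{z_0}^2+C\int_0^t(z^\T Sz+\norm v^2)\dif s$ for all $t$.

Take $v=\Qt P^{-1}z$. Then $\partial_t(z^\T P^{-1}z)=z^\T Sz+v^\T\Qt^{-1}v$, and hence $\norm{z_t}^2\le Cz_t^\T P_t^{-1}z_t$. Since $z_t$ can be any vector, $P_t\le CI$.
\end{proof}

When the solutions from $P_0$ are bounded, let $\K$ be the closure of the set of their values. As explained after~\eqref{eq:trace}, $\K$ consists of positive-definite matrices. It is compact and forward invariant under~\eqref{eq:dec-P}. Let $\Lambda_\K\le\Lambda(\A)$ be the finite exponent obtained by restricting the initial covariance to $\K$.

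\begin{lemma}\label{lem:uniform}
Consider solutions of~\eqref{eq:decoupled} with covariance in $\K$. If $\gamma>\Lambda_\K$, all of them satisfy $\norm{e_t}\le C\e^{\gamma(t-s)}\norm{e_s}$ for $t\ge s$. If $\gamma<\Lambda_\K$, one of them satisfies $\norm{e_t}\ge c\,\e^{\gamma t}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Suppose that no solution with $\norm{e_0}=1$ has $\norm{e_t}\ge\e^{\gamma t}$ for all $t\ge1$. By compactness there is a $T$ such that every non-zero solution has $\norm{e_t}<\e^{\gamma t}\norm{e_0}$ for some $t\in[1,T]$. Repeating this from time $t$ gives the uniform upper bound. Thus for each $\gamma$ at least one of the two conclusions holds. The upper bound implies $\gamma\ge\Lambda_\K$, and the lower bound implies $\gamma\le\Lambda_\K$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:criterion} and Proposition~\ref{prop:equilibrium}}\label{app:criterion}

\subsection{Sufficiency}\label{app:a}

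We prove (a). Lemma~\ref{lem:bounded} provides $\K$. The covariance of the filter solves~\eqref{eq:dec-P} with $J_t=\Lric_{\Xkf_t,P_t}(f_t)P_t^{-1}$. For a Jacobian-based filter, $J_t\in\A$ by convexity, so $P_t\in\K$. For a derivative-free filter,~\eqref{eq:local} gives $\norm{J_t-J_{f_t}(\Xkf_t)}\le C\kappa_{f_t}(\Xkf_t)$ while $P_t$ is in a fixed small neighborhood of $\K$. Until $P_t$ leaves this neighborhood we have $J_t\in\A$ and hence $P_t\in\K$. So it never leaves.

Let $F_t=\int_0^1J_{f_t}(\Xkf_t+aE_t)\dif a\in\A$ and $A_t=F_t-P_tS$. Then
\[
\dif E_t=(A_tE_t+b_t)\dif t+Q^{1/2}\dif W_t-K_tR^{1/2}\dif V_t,
\]
where $b_t=f_t(\Xkf_t)-\Lin_{\Xkf_t,P_t}(f_t)$ is bounded by~\eqref{eq:local}. Define
\[
\eta_t=\int_0^t\e^{-(t-s)}\big(Q^{1/2}\dif W_s-K_sR^{1/2}\dif V_s\big).
\]
Each coordinate of $\eta_t$ is the terminal value of a continuous martingale whose quadratic variation is bounded by a constant. Hence $\norm{\eta_t}_{L^n}\le C\sqrt n$ for $n\ge2$. On every sample path,
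\[
\partial_t(E_t-\eta_t)=A_t(E_t-\eta_t)+(A_t+I)\eta_t+b_t.
\]
By Lemma~\ref{lem:uniform}, the transition matrix of $A_t$ is bounded by $C\e^{-\lambda(t-s)}$ on every sample path. Therefore
\[
\norm{E_t}\le C\e^{-\lambda t}\norm{E_0}+\norm{\eta_t}+C\int_0^t\e^{-\lambda(t-s)}\big(1+\norm{\eta_s}\big)\dif s.
\]
Minkowski's inequality gives $\norm{E_t}_{L^n}\le C\e^{-\lambda t}\norm{E_0}_{L^n}+C\sqrt n$. The case $n=2$ is~\eqref{eq:mse}. Since $\norm{E_0}_{L^n}\le\norm{\mu_0-\hat x_0}+C\sqrt n$, Markov's inequality with $n=2+\delta$ gives~\eqref{eq:conc}.\qed

\subsection{Necessity}

We use the standard logarithmic cutoff. For each $\eta\in(0,1/4]$ there is a smooth $\chi\colon[0,\infty)\to[0,1]$ with
\begin{equation}\label{eq:cutoff}
\chi=1\text{ near }0,\qquad\chi=0\text{ on }[\eta,\infty),\qquad|a\chi'(a)|+|a^2\chi''(a)|\le\eta.
\end{equation}
It is obtained as a slowly varying function of $\log a$. Define $g(z;G,r)=\chi(\norm z/r)Gz$. The Jacobian of this function is within $\eta\norm G$ of $\chi(\norm z/r)G$.

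Suppose that $(F_t,J_t,P_t^*,e_t)$ solves~\eqref{eq:decoupled} and that $e_t\not\to0$. Set
\begin{equation}\label{eq:realize}
f_t(x)=F_tx+\sum_{n\ge1}g\big(x+4^ne_t;\,J_t-F_t,\,4^n\norm{e_t}\big).
\end{equation}
The terms of the sum have disjoint supports, so $J_{f_t}$ is within $O(\eta)$ of the segment from $F_t$ to $J_t$. Run any filter with $\mu_0=0$, $\hat x_0=-4^ne_0$, and $P_0=P_0^*$. The processes $X$ and $Y$ do not depend on $n$.

Fix $T$ and put $z_t=4^{-n}\Xkf_t$. While $t\le T$ and $\norm{z_t+e_t}$ is below a small constant, the drift is affine on a ball of radius $c4^n$ around $\Xkf_t$. By~\eqref{eq:local},
\begin{align*}
\dif z_t&=\big[-F_te_t+J_t(z_t+e_t)-P_tSz_t+O(4^{-n})\big]\dif t+4^{-n}K_t\dif Y_t,\\
\partial_tP_t&=J_tP_t+P_tJ_t^\T+\Qt-P_tSP_t+O(4^{-n}).
\end{align*}
Integration by parts bounds $\int_0^tK_s\dif Y_s$ by $C\sup_{s\le T}\norm{Y_s}$. Without the terms of order $4^{-n}$, the solution is $(-e_t,P_t^*)$. Gr\"onwall's inequality now shows that, almost surely, these equations hold on all of $[0,T]$ for large $n$ and that $4^{-n}E_T\to e_T$. If~\eqref{eq:mse} held, Fatou's lemma would give $\norm{e_T}^2\le C\e^{-2\lambda T}\norm{e_0}^2$ for every $T$. This contradicts $e_t\not\to0$.

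To prove (b), choose a solution with growth rate greater than $-\epsilon/2$ and replace $F_t$ by $F_t+(\epsilon/2)I$. Then $e_t\not\to0$, and the drift~\eqref{eq:realize} belongs to $\mathcal F(\A^\epsilon)$ for small $\eta$.

To prove Proposition~\ref{prop:equilibrium}, use the constant solution. If $F$ and $J$ are symmetric, replace $g(z;G,r)$ by the gradient of $\frac12\chi(\norm z/r)z^\T Gz$. This gradient equals $Gz$ near zero, and by~\eqref{eq:cutoff} its Jacobian is $\chi G+O(\eta)$. The same argument applies.\qed

\subsection{Exponential Growth}

We prove (c). Choose $\K$ with $\Lambda_\K>\gamma$. Let $P_t^*\in\K$ solve~\eqref{eq:dec-P}, and put $A_t=J_t-P_t^*S$. If $\partial_tz=A_tz$, then
\[
\partial_t\big[z^\T(P^*)^{-1}z\big]=-z^\T\big[S+(P^*)^{-1}\Qt(P^*)^{-1}\big]z.
\]
Thus the transition matrix of $A_t$ is bounded by $C\e^{-a(t-s)}$, where $a\in(0,\gamma)$ and $C$ do not depend on the solution. Choose $\gamma_1\in(\gamma,\Lambda_\K)$ with $\gamma_1+a>\Lambda_\K$. Lemma~\ref{lem:uniform} gives a solution of~\eqref{eq:decoupled} with
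\[
c\,\e^{\gamma_1t}\le\norm{e_t}\le C\e^{(\gamma_1+a)t}.
\]
Let $A_*\in\A$ be Hurwitz. For a large $\rho$, set $r_t=\rho\norm{e_t}$ and
\[
f_t(x)=F_tx-\rho P_t^*Se_t+g(x;J_t-F_t,r_t)+g(x-\rho e_t;A_*-F_t,r_t).
\]
For small $\eta$, this drift is in $\mathcal F(\A^\epsilon)$. Take $P_0=P_0^*$, and put $D_t=X_t-\rho e_t$ and $\Delta_t=P_t-P_t^*$. Constants below do not depend on $\rho$. For a small $c_1$, as long as
\begin{equation}\label{eq:stay}
\norm{D_t}+\norm{\Xkf_t}<c_1\rho\,\e^{\gamma_1t},\qquad\norm{\Delta_t}<c_1,
\end{equation}
the state and the estimate are well inside balls on which $f_t$ is affine. By~\eqref{eq:local},
\begin{align*}
\dif D_t&=A_*D_t\dif t+Q^{1/2}\dif W_t,\\
\partial_t\Delta_t&=A_t\Delta_t+\Delta_tA_t^\T-\Delta_tS\Delta_t+O(\rho^{-1}\e^{-\gamma_1t}),\\
\dif\Xkf_t&=\big[(A_t-\Delta_tS)\Xkf_t+\rho\Delta_tSe_t+P_tSD_t+O(1)\big]\dif t+K_tR^{1/2}\dif V_t.
\end{align*}
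The second equation gives $\norm{\Delta_t}\le C\rho^{-1}\e^{-at}$, so $\rho\Delta_tSe_t=O(\e^{\gamma_1t})$.

Since $\Sigma_0>0$, there is positive probability that $\norm{D_0}\le1$ and $\norm{W_t}+\norm{V_t}\le C(1+t)$ for all $t$. On this event, integration by parts and variation of constants in the first and third equations give $\norm{D_t}+\norm{\Xkf_t}\le C\e^{\gamma_1t}$. For large $\rho$, condition~\eqref{eq:stay} therefore never fails, and $\norm{E_t}\ge(c\rho-C)\e^{\gamma_1t}\ge\e^{\gamma t}$.\qed

\section{Proof of Theorem~\ref{thm:divergence}}\label{app:divergence}

We construct a growing solution of the noise-free EKF, show that it attracts nearby solutions, and then show that the stochastic filter reaches it. The construction has one large parameter $\omega$. Until $\omega$ is fixed at the end of Section~\ref{app:attract}, constants in $O(\cdot)$ do not depend on $\omega$ or on time; those in $O_\omega(\cdot)$ may depend on $\omega$. Dots denote time derivatives, and matrices are measured in the Frobenius norm.

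\subsection{Choice of the Damping}

Let $u_1$ be a unit vector that is not an eigenvector of $S$. Because $d\ge3$, there is a unit vector $u_0$ orthogonal to both $u_1$ and $Su_1$. Let $\M=u_0^\perp$, with orthogonal projection $\Pi_\M$. Let $\Pi_0$ be the projection on the plane of $u_0$ and $u_1$, and let $\Pi_\perp=I-\Pi_0$. Define
\[
\Omega=u_0u_1^\T-u_1u_0^\T,\qquad O_\theta=\e^{\theta\Omega},\qquad S_\theta=O_\theta^\T SO_\theta,\qquad Q_\theta=O_\theta^\T\Qt O_\theta.
\]
We write $A^{ij}=u_i^\T Au_j$. The averages of $S_\theta^{00}$ and $Q_\theta^{00}$ over a period are $\bar s=\frac12\tr(\Pi_0S)$ and $\bar q=\frac12\tr(\Pi_0\Qt)$. We have $\bar s>0$ because $Su_1\ne0$. The number $p_1=2\tr(\Qt+S)/\bar s$ satisfies $p_1\ge4$ and $\bar sp_1^2>\bar q$.

The construction of~\eqref{eq:G}, carried out in $\M$, gives a positive-definite $G$ on $\M$ with $u_1^\T GSu_1<0$. Let $B_0$ be the positive-definite solution on $\M$ of
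\[
B_0G+GB_0=\Pi_\M\Qt\Pi_\M,
\]
and extend it by $B_0u_0=0$. The map $\B\sigma=B_0\sigma+\sigma B_0$ is self-adjoint and positive-definite on the space of symmetric matrices with $\sigma^{00}=0$. For $0\le m\le(p_1+1)^2$, define
\begin{align*}
\Sigma(\theta,m)&=\B^{-1}\big[Q_\theta-Q_\theta^{00}u_0u_0^\T-mS_\theta^{01}(u_0u_1^\T+u_1u_0^\T)\big],\\
\Gamma(\theta,m)&=-u_1^\T\Sigma(\theta,m)S_\theta u_1.
\end{align*}
The $\M$-block of $\Sigma(0,m)$ is $G$, and $u_1,Su_1\in\M$. Hence $\Gamma(0,m)=-u_1^\T GSu_1>0$. There are thus $\theta_1\in(0,1/2)$ and $c_0,C_0>0$ such that $\Gamma\ge c_0$ for $|\theta|\le\theta_1$ and $|\Gamma|\le C_0$ everywhere. Choose a smooth, positive, $2\pi$-periodic function $\beta$, concentrated near zero, such that
\begin{equation}\label{eq:beta}
4\pi\ell_0\coloneqq c_0\int_{|\theta|\le\theta_1}\beta\dif\theta-C_0\int_{\theta_1<|\theta|\le\pi}\beta\dif\theta>0.
\end{equation}
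After multiplying $\beta$ by a small constant, we also have $B_0/\beta\ge\Pi_\perp$. None of these choices depends on $\omega$. Finally, set
\[
\ell=\ell_0\omega^{-2},\qquad F=\omega\Omega-\ell I-\omega^2\Pi_\perp.
\]

\subsection{The Starting Point}

Let $P_\infty>0$ solve $FP+PF^\T+\Qt-PSP=0$. We claim that $\tr P_\infty\le p_1$ for large $\omega$. There is a symmetric $\Xi=\Pi_0\Xi\Pi_0$ with $\Xi\Omega+\Omega^\T\Xi=2(\Pi_0S\Pi_0-\bar s\Pi_0)$, because the right-hand side is traceless. For $T=I+\Xi/\omega$ and large $\omega$,
\[
T(F-S)+(F-S)^\T T=-2\bar s\Pi_0-2(S-\Pi_0S\Pi_0)-2\omega^2\Pi_\perp+O(\omega^{-1})\le-\bar sI.
\]
Since $(P_\infty-I)S(P_\infty-I)\ge0$, the Riccati equation implies
\[
0\le(F-S)P_\infty+P_\infty(F-S)^\T+\Qt+S.
\]
Multiplying by $T$, which satisfies $0<T\le2I$, and taking the trace proves the claim.

The trace of the Riccati equation over the range of $\Pi_0$ gives $\tr(\Pi_0P_\infty SP_\infty\Pi_0)=2\bar q+O(\omega^{-2})$. There is therefore a vector $\upsilon_0=O(1)$ such that
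\begin{equation}\label{eq:x0}
x_0=P_\infty H^\T R^{-1}\upsilon_0
\end{equation}
satisfies $\norm{\Pi_0x_0}=1$ and $x_0=O(1)$. Changing the sign of $\upsilon_0$ if necessary, we have $\Pi_0x_0=O_{\theta_0}u_1$ with $\theta_0\in[\pi/2,3\pi/2]$.

\subsection{The Spiral}

We use the cylindrical coordinates
\[
x=O_\theta y,\qquad y=r(u_1+\zeta)\in\M,\qquad \Pt=O_\theta^\T PO_\theta=p\,u_0u_0^\T+\sigma,
\]
where $r>0$, $\zeta=\Pi_\perp\zeta$, and $\sigma^{00}=0$. The angle is followed continuously. Let $a_1$ and $a_2$ be fixed smooth non-decreasing functions of $\theta-\theta_0$. The first passes from $0$ to $1$ on $[1/4,1/2]$ and the second on $[3/4,1]$; both are constant elsewhere. Put
\[
B_\theta=a_1\big(B_0/\beta(\theta)-\Pi_\perp\big)\ge0,\qquad h=\frac{\dot y}{r\dot\theta},\qquad L=I-hu_0^\T.
\]
The \emph{reference solution} starts from $(x_0,P_\infty)$ and solves
\begin{equation}\label{eq:reference}
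\dot x=Fx-a_2PSx,\qquad\dot P=JP+PJ^\T+\Qt-PSP,\qquad J=F-\omega^2O_\theta L^\T B_\theta LO_\theta^\T.
\end{equation}
This is a closed system, since the first equation determines $h$ from the state. In cylindrical coordinates it reads
\begin{align}
\dot\theta&=\omega-a_2u_0^\T\Pt S_\theta(u_1+\zeta),\label{eq:theta}\\
\dot y/r&=-\ell(u_1+\zeta)-\omega^2\zeta-a_2\Pi_\M\sigma S_\theta(u_1+\zeta),\label{eq:y}\\
\partial_t\Pt&=A\Pt+\Pt A^\T+Q_\theta-\Pt S_\theta\Pt,\label{eq:Pt}
\end{align}
where $A=(\omega-\dot\theta)\Omega-\ell I-\omega^2(\Pi_\perp+L^\T B_\theta L)$.

\begin{lemma}\label{lem:spiral}
For large $\omega$ the reference solution exists for all time, and $\dot\theta=\omega+O(1)$. For $\theta\ge\theta_0+3/4$,
\begin{equation}\label{eq:orders}
p\le p_1+1,\qquad\sigma=O(\omega^{-2}),\qquad\zeta=O(\omega^{-4}),\qquad h=O(\omega^{-3}),
\end{equation}
and
\begin{equation}\label{eq:Ap}
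A=-\omega^2B_0/\beta+a_2pS_\theta^{01}\Omega+O(\omega^{-1}),\qquad\dot p=Q_\theta^{00}-S_\theta^{00}p^2+O(\omega^{-1}).
\end{equation}
For all $\theta\ge\theta_0$, we have $r(\theta)\ge1/2$ and
\begin{equation}\label{eq:pitch}
\log r(\theta+2\pi)-\log r(\theta)\ge\ell_0\omega^{-3}.
\end{equation}
\end{lemma}

\begin{proof}
While $\theta\le\theta_0+3/4$, we have $x_t=\e^{tF}x_0$ and $\dot\theta=\omega$. Since $\mu(J)\le0$, also $\tr P\le p_1+O(\omega^{-1})$. In this range, once $\theta\ge\theta_0+1/4$, we have $\zeta=O(\e^{-\omega/4})$ and $h=O(\omega^{-3})$.

Consider the maximal interval, starting at the angle $\theta_0+1/2$, on which
\begin{equation}\label{eq:boot}
\tr P<p_1+1,\qquad\norm\zeta<1,\qquad\norm h<\omega^{-2}.
\end{equation}
There $\dot\theta=\omega+O(1)$ and $A=-\omega^2B_0/\beta+O(1)$. Hence $\dot\sigma=-\omega^2\beta^{-1}\B\sigma+O(1)$. Transients of this equation decay by a factor $\e^{-c\omega}$ over an angle of $1/8$, so $\sigma=O(\omega^{-2})$ for $\theta\ge\theta_0+5/8$. In particular, $a_2\sigma=O(\omega^{-2})$ throughout. Equation~\eqref{eq:y} gives $\dot\zeta=-\omega^2\zeta+O(\omega^{-2})$. It follows that $\zeta=O(\omega^{-4})$ and then that $h=O(\omega^{-3})$.

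For $\theta\ge\theta_0+5/8$, substituting these bounds in~\eqref{eq:theta} and~\eqref{eq:Pt} yields~\eqref{eq:Ap}. Thus $p$ varies by $O(\omega^{-1})$ during one turn. During a full turn on which $p\ge p_1$, its increment is at most
\[
\frac{2\pi}\omega\big[\bar q-\bar sp_1^2+O(\omega^{-1})\big]<0.
\]
Consequently $\tr P=p+O(\omega^{-2})\le p_1+O(\omega^{-1})$. All three inequalities in~\eqref{eq:boot} hold with a margin, so they hold forever.

Using $\Omega u_0=-u_1$, the same substitution gives
\[
\dot\sigma=-\omega^2\beta^{-1}\B\sigma+\B\Sigma(\theta,a_2p^2)+O(\omega^{-1}).
\]
The time derivative of $\beta\Sigma$ is $O(\omega)$. The difference $D=\sigma-\omega^{-2}\beta\Sigma$ therefore satisfies $\dot D=-\omega^2\beta^{-1}\B D+O(\omega^{-1})$, and $D=O(\omega^{-3})$ for $\theta\ge\theta_0+3/4$. The $u_1$-component of~\eqref{eq:y} now shows that, for all $\theta\ge\theta_0$,
\[
\frac{\mathrm d\log r}{\mathrm d\theta}=\omega^{-3}\big[a_2\beta\,\Gamma(\theta,a_2p^2)-\ell_0+O(\omega^{-1})\big].
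\]
Because $[\theta_0,\theta_0+1]\subset(\theta_1,2\pi-\theta_1)$, we have $a_2=1$ whenever $\theta\ge\theta_0$ is within $\theta_1$ of a multiple of $2\pi$. By~\eqref{eq:beta}, the integral of the bracket over any full turn is at least $2\pi\ell_0+O(\omega^{-1})$. This proves~\eqref{eq:pitch}. Finally, $\log r=O(\omega^{-3})$ on the first turn, so $r\ge1/2$.
\end{proof}

From now on, $x_*$, $y_*$, $r_*$, $P_*$, and $\Pt_*$ denote the reference solution as a function of $\theta$. The symbols $p$, $\sigma$, $\zeta$, $h$, and $L$ also refer to it.

\subsection{The Drift}

For a point $x$ with $\Pi_0x\ne0$ and a determination $\theta\ge\theta_0$ of its angle, set
\[
w=\frac{O_\theta^\T x-y_*(\theta)}{r_*(\theta)}\in\M,\qquad\Phi_0=\frac12r_*(\theta)^2\,w^\T B_\theta w.
\]
With $\chi$ as in~\eqref{eq:cutoff}, let $\Phi(x)$ be the sum of $\chi(\norm w)\Phi_0$ over all such determinations, and let $\Phi=0$ where $\Pi_0x=0$. A non-zero term requires $|r/r_*(\theta)-1|\le\eta$. By~\eqref{eq:pitch}, the terms have disjoint supports if $\eta$ is small enough, depending on $\omega$. The function $\Phi$ is smooth, since $B_\theta$ vanishes near $\theta_0$. It is zero on the ball of radius $1/4$. Define
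\begin{equation}\label{eq:drift}
f(x)=Fx-\omega^2\nabla\Phi(x)=\omega\Omega x-\nabla U(x),\qquad U=\frac\ell2\norm x^2+\frac{\omega^2}2\norm{\Pi_\perp x}^2+\omega^2\Phi.
\end{equation}

The variables $(\zeta,\Pt_*)$ stay in a compact set and solve a smooth equation that is eventually periodic in $\theta$. Every $\theta$-derivative of $y_*$ is therefore $O_\omega(r_*)$. Consequently the $j$th derivative of $f$ is $O_\omega((1+\norm x)^{1-j})$, and
\begin{equation}\label{eq:curv}
\kappa_f(x)=O_\omega\big((1+\norm x)^{-1}\big).
\end{equation}
On the spiral, the differential of $x\mapsto O_\theta^\T x-y_*(\theta)$ is $(\Pi_\M-hu_0^\T)O_\theta^\T$. Hence
\[
\Phi_0=O_\omega(r_*^2\norm w^2),\qquad\nabla\Phi_0=O_\omega(r_*\norm w),\qquad\nabla^2\Phi_0=O_\theta L^\T B_\theta LO_\theta^\T+O_\omega(\norm w).
\]
By~\eqref{eq:cutoff}, the derivative of $\chi(\norm w)$ of order $j=1,2$ is $O_\omega(\eta(r_*\norm w)^{-j})$. Thus
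\[
\nabla^2\Phi=\chi\,O_\theta L^\T B_\theta LO_\theta^\T+O_\omega(\eta).
\]
The first term is positive-semidefinite. For small $\eta$ we get $\nabla^2U\ge(\ell/2)I$, that is, $M(f)\le-\ell/2$.

On the spiral, $f(x_*)=Fx_*$ and $J_f(x_*)$ is the matrix $J$ of~\eqref{eq:reference}. The reference solution is therefore an exact solution of the EKF for $f$ with the data
\begin{equation}\label{eq:input}
\dot Y=(1-a_2)Hx_*.
\end{equation}
For $\theta\ge\theta_0+1$ we have $\dot Y=0$, and the EKF is
\begin{equation}\label{eq:free}
\dot x=f(x)-PSx,\qquad\dot P=J_f(x)P+PJ_f(x)^\T+\Qt-PSP.
\end{equation}

\subsection{The Spiral Is Attracting}\label{app:attract}

Let $\theta\ge\theta_0+1$, and work so close to the spiral that $\chi=1$. We use $\theta$ as the independent variable and linearize~\eqref{eq:free} in $w$ and $\Pt-\Pt_*(\theta)=\delta p\,u_0u_0^\T+\delta\sigma$. The symbol $\delta$ denotes a first variation at fixed $\theta$.

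By~\eqref{eq:orders}, the derivatives $\dot p$, $\dot\sigma$, and $\omega^2\dot\zeta$ are $O(1)$. Differentiating~\eqref{eq:theta} and~\eqref{eq:y} shows that $\mathrm dh/\mathrm d\theta=O(1)$. So the first two $\theta$-derivatives of $y_*$ are $O(r_*)$, uniformly in $\omega$. These are the only derivatives of $y_*$ that occur in $\nabla^2\Phi_0$, and variation at fixed $\theta$ introduces no others. Hence
\[
\delta\big(O_\theta^\T\nabla\Phi_0\big)=r_*\big[B_\theta w-(h^\T B_\theta w)u_0\big],\qquad\delta\big(\nabla^2\Phi_0\big)=O(\norm w).
\]
In the rotating frame, the first equation of~\eqref{eq:free} is
\[
\dot y+r\dot\theta u_0=(F-\Pt S_\theta)y-\omega^2O_\theta^\T\nabla\Phi_0.
\]
The second is~\eqref{eq:Pt} with $L^\T B_\theta L$ replaced by $O_\theta^\T\nabla^2\Phi_0O_\theta$. It follows that
\begin{align*}
\delta\dot\theta&=O(\norm w+\norm{\delta\sigma}+|\delta p|),\\
\delta\dot y/r_*&=-\omega^2\beta^{-1}B_0w+O(\norm w+\norm{\delta\sigma}),\\
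\delta A&=-(\delta\dot\theta)\Omega+O(\omega^2\norm w).
\end{align*}
Let $\mathsf D=\dot\theta_*\,\mathrm d/\mathrm d\theta$, where $\dot\theta_*$ is the reference angular velocity. The change of independent variable gives
\[
\mathsf Dw=\frac{\delta\dot y}{r_*}-h\,\delta\dot\theta-\frac{\dot r_*}{r_*}w,\qquad
\mathsf D\,\delta\Pt=\delta(\partial_t\Pt)-\frac{\partial_t\Pt_*}{\dot\theta_*}\,\delta\dot\theta.
\]
Using~\eqref{eq:orders} and~\eqref{eq:Ap}, we obtain
\begin{align*}
\mathsf Dw&=-\omega^2\beta^{-1}B_0w+O\big(\norm w+\norm{\delta\sigma}+\omega^{-3}|\delta p|\big),\\
\mathsf D\,\delta\sigma&=-\omega^2\beta^{-1}\B\,\delta\sigma+O\big(\omega^2\norm w+\norm{\delta\sigma}+|\delta p|\big),\\
\mathsf D\,\delta p&=-2pS_\theta^{00}\,\delta p+O\big(\omega^2\norm w+\norm{\delta\sigma}+\omega^{-1}|\delta p|\big).
\end{align*}
The last line uses $A^{00}=O(\omega^{-1})$ and $u_0^\T\Omega\Pt_*u_0=O(\omega^{-2})$.

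Consider the weighted norm
\[
\mathcal V=\omega\norm w+\omega^{-1/2}\norm{\delta\sigma}+\frac{|\delta p|}{1+p}.
\]
By~\eqref{eq:Ap}, $-2pS_\theta^{00}-\dot p/(1+p)\le-Q_\theta^{00}/(1+p)+O(\omega^{-1})$. Therefore, almost everywhere,
\[
\mathsf D\mathcal V\le\big[-c\omega^3+O(\omega^2)\big]\norm w+\big[-c\omega^{3/2}+O(\omega)\big]\norm{\delta\sigma}+\big[-c+O(\omega^{-1/2})\big]|\delta p|.
\]
For large $\omega$ the right-hand side is at most $-c\mathcal V$.

We now fix $\omega$, and then $\eta$. From here on constants may depend on both. Near the reference solution, the equations for $(w,\Pt-\Pt_*)$ have second derivatives that are bounded uniformly in $\theta$. Suppose that the first equation of~\eqref{eq:free} is perturbed by at most $\epsilon\norm x$ and the second by at most $\epsilon$. For small $\mathcal V$ and $\epsilon$, the non-linear system then satisfies
\[
\frac{\mathrm d\mathcal V}{\mathrm d\theta}\le-c\mathcal V+C(\mathcal V^2+\epsilon),\qquad\dot\theta\ge\omega/2.
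\]
Together with~\eqref{eq:pitch}, this proves the following lemma, with $\gamma=\ell/(4\pi)$.

\begin{lemma}\label{lem:trap}
There are $v_0,\epsilon_0,c>0$ such that the open set $\mathcal T=\{\theta>\theta_0+1,\ \mathcal V<v_0\}$ has the following property. A solution of~\eqref{eq:free} that is in $\mathcal T$ at time $t_0$ stays in $\mathcal T$ and satisfies $\norm{x_t}\ge c\,\e^{\gamma(t-t_0)}$ for as long as the two equations are perturbed by at most $\epsilon_0\norm x$ and $\epsilon_0$, respectively.
\end{lemma}

\subsection{Reaching the Spiral}

The drift of the theorem is $f^\rho(x)=\rho f(x/\rho)$ for a large $\rho$. It has the required form and is linear on the ball of radius $\rho/4$. Run the given filter for $f^\rho$, and put $z=\Xkf/\rho$. By~\eqref{eq:trace}, $P_t$ enters and remains in the set $\{\tr P\le p_2\}$, where $p_2=p_1+1+2\tr(\Qt)/\ell$. On this set,~\eqref{eq:local} shows that $(z,P)$ solves the EKF for $f$ with the data $Y/\rho$, up to errors $O(1/\rho)$ in both equations. We describe three stages, in reverse order of time.

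\paragraph{Staying in $\mathcal T$.} Suppose that $(z,P)\in\mathcal T$ at time $t_0$. Put $\upsilon_t=(Y_t-Y_{t_0})/\rho$ and $Z=z-K\upsilon$. Both $K$ and $\dot K$ are bounded. By~\eqref{eq:pathwise} and~\eqref{eq:curv}, the pair $(Z,P)$ solves~\eqref{eq:free} with perturbations
\[
O\big(\rho^{-1}+\norm\upsilon\big)\qquad\text{and}\qquad O\big(\rho^{-1}+\norm\upsilon/(1+\norm Z)\big).
\]
By Lemma~\ref{lem:trap} there is an $\epsilon_1>0$ such that, for large $\rho$, the bound $\norm{\upsilon_t}\le\epsilon_1\e^{\gamma(t-t_0)}$ for all $t\ge t_0$ implies $\norm{z_t}\ge(c/2)\e^{\gamma(t-t_0)}$ for all $t\ge t_0$.

\paragraph{Entering $\mathcal T$.} Start the EKF for $f$ from $(0,P_\infty)$, and let the data increase linearly by the vector $\upsilon_0$ of~\eqref{eq:x0} during a time $t_1$. By~\eqref{eq:pathwise}, the state at time $t_1$ tends to $(x_0,P_\infty)$ as $t_1\to0$. Continue with the data~\eqref{eq:input} for the time that the reference solution takes to reach the angle $\theta_0+2$. For a fixed small $t_1$, the final state is in $\mathcal T$. By~\eqref{eq:pathwise} and Gr\"onwall's inequality, there is a neighborhood $\mathcal O$ of $(0,P_\infty)$ such that, for all large $\rho$, these data multiplied by $\rho$ take the given filter from any $(z,P)\in\mathcal O$ into $\mathcal T$.

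\paragraph{Returning to $\mathcal O$.} From an arbitrary $(\hat x_0,P_0)$, use the data $\dot Y=H\Xkf$, for which the correction term vanishes. We have $M(f^\rho)\le-\ell/2$ and $f^\rho(0)=0$. By~\eqref{eq:local}, eventually $\tr P\le p_2$ and $\norm z\le C/\rho$, with $C$ independent of the starting point. From then on, $P$ solves the Riccati equation of the constant matrix $F$ up to an error $O(1/\rho)$. Since $F$ is Hurwitz and $\Qt>0$, solutions of that equation converge to $P_\infty$, uniformly for bounded positive-semidefinite initial values~\cite{CW}. Hence $(z,P)$ enters $\mathcal O$ if $\rho$ is large.

\medskip
Fix $\rho_0$ so that all three stages work for $\rho\ge\rho_0$. Let $\mathcal C$ be the Banach space of continuous paths with $Y_0=0$ and $\e^{-\gamma t}Y_t\to0$, with the norm $\sup_t\e^{-\gamma t}\norm{Y_t}$. Given $(\hat x_0,P_0)$, concatenate the returning and entering data, and keep the path constant afterwards. This gives a path $Y^\circ\in\mathcal C$. By continuous dependence up to the time of entry, and by the first stage after it, the event
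\[
\mathcal D=\Big\{\liminf_{t\to\infty}\e^{-\gamma t}\norm{\Xkf_t}>0\Big\}
\]
occurs for all initializations near $(\hat x_0,P_0)$ and all data in a ball of $\mathcal C$ around $Y^\circ$.

\subsection{Conclusion}

Let $\varphi(x,\hat x,P)$ be the probability of $\mathcal D$ when the Markov process $(X_t,\Xkf_t,P_t)$ starts from $(x,\hat x,P)$. Contractivity gives $\sup_t\E\norm{X_t}^2<\infty$, so the path $t\mapsto\int_0^tHX_s\dif s$ belongs to $\mathcal C$ almost surely. The law of $R^{1/2}V$ has full support in $\mathcal C$, because its Cameron--Martin space is dense there. As $V$ is independent of $X$, every ball in $\mathcal C$ contains $Y$ with positive probability.

Signals that start from $x$ and $x'$ and are driven by the same noise remain within $\norm{x-x'}$ of each other. Their measurement paths differ by at most $C\norm{x-x'}$ in $\mathcal C$. Thus $\varphi$ is bounded below by a positive constant near every point, and hence on every compact set. In particular $\Prob(\mathcal D)>0$. Fatou's lemma and the bound on $\E\norm{X_t}^2$ give the second assertion of~\eqref{eq:diverge}.

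By~\eqref{eq:trace}, $P_t$ stays in a deterministic compact set of positive-definite matrices. By the Markov property and L\'evy's zero--one law, $\varphi(X_t,\Xkf_t,P_t)$ converges in probability to the indicator of $\mathcal D$. For every $n$, the probability that $\mathcal D$ fails and $\norm{X_t}+\norm{\Xkf_t}\le n$ therefore tends to zero. On $\mathcal D$ the estimate tends to infinity. Since the laws of $X_t$ are tight, $\norm{E_t}\to\infty$ in probability.

Finally, multiply $Q$, $R$, and $\Qt$ by $\epsilon^2\le1$. The variables $X/\epsilon$, $Y/\epsilon$, $\Xkf/\epsilon$, and $P/\epsilon^2$ then satisfy the original equations with the drift $f^{\rho/\epsilon}$. Since $\rho/\epsilon\ge\rho_0$, the conclusions are unchanged.\qed

\end{document}
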